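# Convergence Rate of MaxWeight Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** MaxWeight policies, of which Join-the-Shortest-Queue (JSQ) is the simplest example, are understood mainly through their steady state. We determine how long they take to reach it. We consider a fixed network with i.i.d. inputs taking finitely many values, in which suitable inputs can bring any two nearby states together in a bounded number of steps. This covers JSQ with heterogeneous servers and the input-queued switch with Bernoulli arrivals. Neither monotonicity nor complete resource pooling is required.

Let $\epsilon$ be the distance of the load from the boundary of the capacity region. We show that the total variation distance to the steady state is $O(e^{-\alpha\epsilon^2t})$, and that a lower bound of the same form holds for small $\epsilon$. The constants depend on the network and on a lower bound for the input probabilities, but not on $\epsilon$. In heavy traffic, for initial states near the collapse cone, this distance converges to the corresponding distance for a reflected Brownian motion. For the $N\times N$ switch with uniform Bernoulli traffic of intensity $\rho$, started empty, the mixing time is $\Theta(\log N/(1-\rho)^2)$ with universal constants, once $\rho$ exceeds a threshold depending on $N$.

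**Keywords:** MaxWeight; Join-the-Shortest-Queue; Input-Queued Switch; Transient Analysis; Coupling

## 1 Introduction

Load balancers, packet switches and wireless networks must repeatedly decide where to send work and which work to serve. The MaxWeight policy [28] makes these decisions from the current queue lengths alone. Its steady state in heavy traffic is known in considerable detail [8, 17, 21]. Such results describe a real system only if it has had time to reach the steady state, and only if the traffic has not changed too much in the meantime.

Ma and Maguluri [20] raised this issue for JSQ. For two identical servers at traffic intensity $\rho$, they bounded the total variation (TV) distance to the steady state by $O((1-\rho)^{-3}t^{-1})$. They conjectured a rate of the form $e^{-\alpha(1-\rho)^2t}$, and asked about more servers, unequal service rates and more complicated systems.

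Their argument runs two copies of JSQ on the same inputs. The copies stay ordered, their distance never grows, and they agree once the larger one is empty. For a general network this approach meets two obstacles. First, MaxWeight is not monotone: one extra packet in a switch can change the whole matching. Second, the empty state is too rare. Already for $d$ independent $M/M/1$ queues its stationary probability is $(1-\rho)^d$. A diffusion limit does not settle the question either, because weak convergence cannot see a single packet, while the TV distance can.

We show that one part of the JSQ argument survives. Two MaxWeight systems with the same inputs never drift apart by more than a constant. This lets us merge them wherever they are, through a change of the inputs that is too small to detect statistically.

### 1.1 Main contribution

We work with a fixed network, finitely many input values, and a local merging condition, (A2) below. Constants may depend on the network and on a lower bound for the input probabilities.

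- Theorem 1 gives the rate $e^{-\alpha\epsilon^2t}$ at every slack $\epsilon>0$, and a lower bound of the same form for small $\epsilon$. In particular, it proves the conjecture of [20] for any fixed set of heterogeneous servers. An example shows that the theorem fails without (A2).
- Corollary 2 shows that under time-varying traffic, the current steady state is accurate after an initial period whenever the input law changes by $o(\epsilon^3)$ per step.
- Theorem 2 identifies the exact heavy-traffic limit of the TV distance, for initial states near the collapse cone and any number of bottlenecks.
- Theorem 3 shows that the $N\times N$ switch with uniform Bernoulli traffic, started empty, mixes in time $\Theta(\log N/(1-\rho)^2)$. Here the constants are universal, but $\rho$ must exceed a threshold depending on $N$.

To our knowledge, these are the first TV convergence rates for general MaxWeight systems with the correct dependence on the load.

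Section 2 gives the model and the results. Sections 3, 4 and 5 prove the three theorems, and Section 6 lists open questions.

### 1.2 Related work

The closest work is [20], whose constants are explicit, unlike ours. Sharp convergence rates are known for birth–death models such as the $M/M/n$ queue [9, 25], where reversibility is available. Rates for reflected Brownian motions (RBMs) in the orthant have been obtained by monotone couplings [3, 4]. Finite-time work on MaxWeight bounds the size of the queues rather than their distance from stationarity; see [19] and the references there.

The heavy-traffic diffusion limit of MaxWeight is due to Stolyar [27] under complete resource pooling, and to Kang and Williams [18] for the input-queued switch. We prove the version that we need. The new content of Theorem 2 is the convergence of TV distances.

Sharifnassab, Tsitsiklis and Golestani [26] bound the distance between a MaxWeight trajectory and its fluid solution by the cumulative fluctuation of the arrivals. Applied to two copies, this gives a distance of order $\sqrt t$, whereas we need a constant. We obtain one from the perceptron cycling theorem [5, 23].

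Several other tools are borrowed. Merging two processes by perturbing the noise, and paying for it in relative entropy, is a known technique for stochastic differential equations [2, 11]. Our contraction step follows the proof of Harris' theorem in [10], and our drift estimates follow [8, 12].

### 1.3 Notation

We write $|x|$ for the Euclidean norm, $\|x\|_1$ for the $\ell_1$ norm, and $e_i$ for the $i$-th unit vector. The TV distance is $d_{\rm TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, and $\mathrm{KL}$ denotes relative entropy. We use the standard inequalities

$$2\,d_{\rm TV}(\mu,\nu)^2\le \mathrm{KL}(\mu\|\nu),\qquad \sum(\sqrt\mu-\sqrt\nu)^2\le \mathrm{KL}(\mu\|\nu)\le\sum\frac{(\mu-\nu)^2}{\nu}.\tag{1.1}$$

The letter $C$ denotes a constant that may change from line to line.

## 2 Model and results

### 2.1 Model

There are $n$ queues, with length vector $q(t)\in\mathbb Z_+^n$ at times $t=0,1,\dots$. The inputs $\omega_0,\omega_1,\dots$ are i.i.d. with law $p$ on a finite set $\Omega$. An input records the arrivals, the available service and any tie-breaking randomness. It offers a finite menu $\mathcal D(\omega)\subset\mathbb Z^n$ of increments. In state $x$, the policy selects $v(x,\omega)\in\mathcal D(\omega)$ with $x+v(x,\omega)\in\mathbb Z_+^n$, and

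$$q(t+1)=q(t)+v(q(t),\omega_t).$$

We call $(\Omega,\mathcal D,v)$ the *system*, and we fix $L\ge1$ bounding the norms of all menu elements. We make two assumptions.

**(A1) MaxWeight.** There is $b\ge0$ such that $\langle x,v(x,\omega)\rangle\le\min_{w\in\mathcal D(\omega)}\langle x,w\rangle+b$ for all $x$ and $\omega$.

**(A2) Local merging.** For every $r$ there is $k$ with the following property. Whenever $|x-y|\le r$, there are two input sequences of length $k$, one applied to $x$ and one to $y$, that lead to the same state.

The constant $b$ accounts for unused service. For (A2), it suffices that whenever $x\ne y$, some pair of inputs reduces $\|x-y\|_1$.

Define

$$f_\omega(u)=\max_{w\in\mathcal D(\omega)}\langle u,-w\rangle,\qquad F_p(u)=\sum_\omega p(\omega)f_\omega(u),\qquad \epsilon(p)=\min_{u\ge0,\ |u|=1}F_p(u).$$

Thus $F_p(u)$ is the largest mean rate at which the workload $\langle u,q\rangle$ can be drained. When positive, the *slack* $\epsilon(p)$ is the Euclidean distance of the load from the outer boundary of the capacity region.

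**Example 1 (JSQ).** Take Poisson arrivals of rate $\lambda$ and exponential servers of rates $\mu_1,\dots,\mu_n$, with $\rho=\lambda/\sum_i\mu_i<1$. Uniformize at rate $3\sum_i\mu_i$. The menus are $\{e_1,\dots,e_n\}$ for an arrival, $\{0,-e_i\}$ for a potential service at $i$, and $\{0\}$ for a null event.

Then (A1) holds with $b=0$. If $x_i>y_i$, giving $x$ a service at $i$ and $y$ a null event verifies (A2). Since $F_p(u)$ is proportional to $\sum_i\mu_iu_i-\lambda\min_iu_i$, we have $\epsilon=\Theta(1-\rho)$. Both assumptions also hold when each arrival may join only a random subset of the servers.

**Example 2 (generalized switch).** Let $q(t+1)=(q(t)+a(t)-s(t))^+$. The schedule $s(t)$ maximizes $\langle q(t),s\rangle$ over a subset of $\{0,\dots,s_{\max}\}^n$ determined by a channel state. It depends only on $q(t)$, the channel state and a tie-breaking variable. The arrivals are bounded and independent of the last two, and they take every value in $\{0,\dots,s_{\max}\}^n$ with positive probability. The input-queued switch with independent Bernoulli arrivals is a case with $s_{\max}=1$.

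The menu consists of the vectors $a-s'$ with $0\le s'\le s$ for some allowed schedule $s$. Service is unused only at queues shorter than $s_{\max}$, so (A1) holds with $b=ns_{\max}^2$.

For (A2), fix the channel state and the tie-breaking variable, and let $s,s'$ be the schedules chosen at $x\ne y$. Optimality gives $\langle x-y,s-s'\rangle\ge0$. After possibly exchanging $x$ and $y$, some $i$ therefore has $x_i>y_i$ and $s_i\ge s_i'$. Use the arrival vectors $(s-e_i,\,s')$ if $s_i\ge1$, and $(s,\,s'+e_i)$ otherwise. In both cases $\|x-y\|_1$ falls by one.

**Example 3 (backpressure).** A schedule moves $r_{ij}$ packets from queue $i$ to queue $j$, where $j=0$ is the exit and $x_0=0$. The schedules form a finite set that is closed under decreasing entries. Each queue sends and receives at most $s_{\max}$ packets. The policy maximizes $\sum r_{ij}(x_i-x_j)$ among schedules that use only available packets, and the arrivals are added afterwards.

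Cancelling all transfers out of queues shorter than $s_{\max}$ makes any schedule feasible, so (A1) holds with $b=ns_{\max}^2$. If the external arrivals can take every value in $\{0,\dots,2s_{\max}+1\}^n$, they can offset the difference of any two schedules and one further packet. Then (A2) holds too.

### 2.2 Main results

Let $\mathbb P_x^t$ be the law of $q(t)$ given $q(0)=x$. For a steady state $\pi$, define

$$t_{\rm mix}=\min\{t: d_{\rm TV}(\mathbb P_0^t,\pi)\le1/4\}.$$

**Theorem 1.** *Fix a system satisfying (A1) and (A2), and a number $p_{\min}>0$. There are positive constants $\theta,\alpha,C_1,\epsilon_0$ such that the following holds for every input law with $\min_\omega p(\omega)\ge p_{\min}$ and $\epsilon=\epsilon(p)>0$. The chain has a unique steady state $\pi$, and for all $x$ and $t$,*

$$d_{\rm TV}(\mathbb P_x^t,\pi)\le5\exp\big(\theta\epsilon|x|-\alpha\epsilon^2t\big).\tag{2.1}$$

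*If moreover $\epsilon\le\epsilon_0$, then for all $x$ and $t$,*

$$d_{\rm TV}(\mathbb P_x^t,\pi)\ge\tfrac1{32}\exp\big(-C_1\epsilon|x|-C_1\epsilon^2t\big),\tag{2.2}$$

*and $C_1^{-1}\epsilon^{-2}\le t_{\rm mix}\le C_1\epsilon^{-2}$.*

In Example 1, one value of $p_{\min}$ serves for all $\rho\in[1/2,1)$. Averaging (2.1) over a Poisson number of steps gives, for continuous-time JSQ,

$$d_{\rm TV}(\mathbb P_x^t,\pi)\le5\exp\big(\theta'(1-\rho)|x|-\alpha'(1-\rho)^2t\big),$$

where $\theta',\alpha'>0$ do not depend on $\rho\in[1/2,1)$. This is the rate conjectured in [20].

**Remark (the role of (A2)).** Consider a central queue with no arrivals and $n-1$ leaf queues with independent Binomial$(2,\rho/2)$ arrivals. MaxWeight serves either one packet at the center or one at every leaf, with ties going to the leaves. Then (A1) holds and $\epsilon=\Theta(1-\rho)$.

Start with one packet at the center and $m=\lceil1/(1-\rho)\rceil$ packets at each leaf. Until all leaves are empty at once, they evolve as independent single-server queues, each with a geometric steady state $\pi_1$. By monotonicity, such a queue is empty at a given time with probability at most $\pi_1(0)/\pi_1([0,m])=O(\epsilon)$. With probability at least $1/2$, the central packet therefore stays for a time of order $\epsilon^{-(n-1)}$. The center is empty in steady state, so (2.1) fails for $n\ge4$.

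The next two corollaries concern the mean queue length and time-varying traffic.

**Corollary 1.** *Under the assumptions for (2.1),*

$$\Big|\mathbb E_x\|q(t)\|_1-\mathbb E_\pi\|q\|_1\Big|\le\frac{76\sqrt n}{\theta\epsilon}\exp\big(\theta\epsilon|x|-\alpha\epsilon^2t\big).$$

**Corollary 2.** *Assume (A1) and (A2). Let the inputs be independent with laws $p^{(s)}$ such that, for all $s\le t$,*

$$\min_\omega p^{(s)}(\omega)\ge p_{\min},\qquad \epsilon(p^{(s)})\ge\epsilon>0,\qquad \|p^{(s+1)}-p^{(s)}\|_1\le\delta.$$

*Let $\pi^{(t)}$ be the steady state for the constant input law $p^{(t)}$. Then, with $C_2$ depending only on the system and $p_{\min}$,*

$$d_{\rm TV}(\mathbb P_x^t,\pi^{(t)})\le e^{\theta\epsilon|x|}\Big(5e^{-\alpha\epsilon^2t}+\frac{C_2\,\delta}{\epsilon^3}\Big).$$

The scale $\delta\approx\epsilon^3$ is the one that Newell [24] identified for a single queue by a diffusion approximation.

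We now turn to the exact behavior in heavy traffic. Consider input laws $p_\eta$, with $\eta\downarrow0$, such that for some $c>0$,

$$p_\eta=p_*+\eta g+o(\eta),\qquad \min_\omega p_*(\omega)>0,\qquad \epsilon(p_*)=0,\qquad \epsilon(p_\eta)\ge c\eta.\tag{2.3}$$

The *collapse cone* $K=\{u\ge0:F_{p_*}(u)=0\}$ is convex and polyhedral. Let $H$ be its span, $\Pi$ the orthogonal projection onto $H$, and $K^*=\{y\in H:\langle y,u\rangle\ge0\text{ for all }u\in K\}$.

A positive combination of the convex functions $f_\omega$ vanishes on $K$, so each of them is linear there. Hence $f_\omega(u)=-\langle u,\xi(\omega)\rangle$ on $K$ for a unique $\xi(\omega)\in H$, and $\sum_\omega p_*(\omega)\xi(\omega)=0$.

Let $U$ be a Brownian motion in $H$, started at $z\in K$, with drift $\sum_\omega g(\omega)\xi(\omega)$ and covariance $\sum_\omega p_*(\omega)\xi(\omega)\xi(\omega)^\top$. Its normal reflection $Z$ in $K$ is defined by

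$$Z=U+\Lambda\in K,\qquad \Lambda(0)=0,\qquad \Lambda\text{ is continuous with increments in }K^*,\qquad \int\langle Z,d\Lambda\rangle=0.\tag{2.4}$$

We write $\mathbb Q_z^t$ for the law of $Z(t)$.

**Theorem 2.** *Assume (A1), (A2) and (2.3), and let $\pi_\eta$ be the steady state under $p_\eta$. Then $Z$ has a unique stationary law $\pi_*$. If $\eta x_\eta\to z\in K$, then for every $t>0$,*

$$\lim_{\eta\downarrow0}d_{\rm TV}\big(\mathbb P_{x_\eta}^{\lfloor t/\eta^2\rfloor},\pi_\eta\big)=d_{\rm TV}(\mathbb Q_z^t,\pi_*).$$

The right-hand side involves none of the constants of Theorem 1, so it can reveal the dependence on the size of the network. We carry this out for the input-queued switch. Its queues form an $N\times N$ matrix, and its schedules are the permutation matrices.

**Theorem 3.** *There are universal constants $c_3,C_3>0$ with the following property. Let $N\ge2$, and consider the $N\times N$ switch under MaxWeight with independent Bernoulli$(\rho/N)$ arrivals. Ties are broken by a fixed order or uniformly at random. There is $\rho_N<1$ such that, for all $\rho\in(\rho_N,1)$,*

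$$\frac{c_3\log N}{(1-\rho)^2}\le t_{\rm mix}\le\frac{C_3\log N}{(1-\rho)^2}.$$

## 3 Proof of Theorem 1

Throughout, $P$ is the transition matrix, $B=2b+L^2$, and $\theta=1/(B+3L^2)$.

### 3.1 Coupling with common inputs

The following lemma takes the place of the monotonicity lemma for JSQ [20, Lemma 2]. It is deterministic, and we prove it in Section 3.4.

**Lemma 1.** *Assume (A1). There is a constant $R$, depending only on the system, such that any two trajectories $q,q'$ driven by the same inputs satisfy*

$$|q(t)-q'(t)|\le|q(0)-q'(0)|+R\qquad\text{for all }t.$$

### 3.2 Partial proof of Theorem 1

We first prove (2.1), and leave the lower bounds to Section 3.6. We need two more lemmas. The first is the main estimate of the paper, and it does not require stability.

**Lemma 2.** *Assume (A1), (A2) and $\min_\omega p(\omega)\ge p_{\min}$. There is $C_0\ge1$, depending only on the system and $p_{\min}$, such that for all $x,y$ and $t\ge1$,*

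$$d_{\rm TV}(\mathbb P_x^t,\mathbb P_y^t)\le\frac{C_0|x-y|}{\sqrt t}.$$

This conclusion in turn implies (A2), since it forces the two laws to overlap once $t>C_0^2|x-y|^2$.

**Lemma 3.** *Let $D\ge0$ be a 1-Lipschitz function and let $0\le\epsilon\le L$. Suppose that for all $x$,*

$$\mathbb E_x[D(q(1))^2]\le D(x)^2-2\epsilon D(x)+B.\tag{3.1}$$

*Then, for $0\le a\le1/L$,*

$$\mathbb E_x\cosh(aD(q(1)))\le\Big(1-a\epsilon+\frac{a^2}{2\theta}\Big)\cosh(aD(x))+a\epsilon.\tag{3.2}$$

*In particular, $V=\cosh(\theta\epsilon D)$ satisfies*

$$\mathbb E_xV(q(t))\le e^{-\theta\epsilon^2t/2}V(x)+2.\tag{3.3}$$

*The bound (3.3) also holds for time-varying input laws that each satisfy (3.1).*

*Proof of Theorem 1 up to (2.1).* We use only that $0<\epsilon\le\epsilon(p)$. Note that $\epsilon(p)\le L$. By (A1),

$$\mathbb E_x|q(1)|^2\le|x|^2+2(b-F_p(x))+L^2\le|x|^2-2\epsilon|x|+B.\tag{3.4}$$

So (3.3) holds for $V(x)=\cosh(\theta\epsilon|x|)$. For a signed measure $\nu$, define

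$$\|\nu\|=\sum_x|\nu(x)|\,(V(x)+8),\qquad\text{and let}\qquad T=\Big\lceil\Big(\frac{40C_0}{\theta\epsilon}\Big)^2\Big\rceil.$$

Fix $x,y$ and put $S=V(x)+V(y)$. Since $e^{-\theta\epsilon^2T/2}\le1/4$, the bound (3.3) gives

$$\|\mathbb P_x^T-\mathbb P_y^T\|\le S/4+4+16\,d_{\rm TV}(\mathbb P_x^T,\mathbb P_y^T).$$

If $S\ge48$, this is at most $S/2+8$. If $S<48$, then $|x|,|y|\le5/(\theta\epsilon)$. Lemma 2 then bounds the TV distance by $1/4$, and again the right-hand side is at most $S/2+8$. In both cases,

$$\|\mathbb P_x^T-\mathbb P_y^T\|\le\tfrac12\big(\|\delta_x\|+\|\delta_y\|\big).$$

Let $\nu$ have total mass zero. Integrating the last inequality over the positive and negative parts of $\nu$ gives $\|\nu P^T\|\le\frac12\|\nu\|$. Also, $\|\nu P^s\|\le2\|\nu\|$ for every $s$, by (3.3). Therefore $\|\nu P^t\|\le4\cdot2^{-t/T}\|\nu\|$.

The probability measures of finite norm form a complete metric space, so $P^T$ has a unique fixed point $\pi$ among them. As $\pi P$ is also a fixed point, $\pi P=\pi$. From (3.3) we get $\mathbb E_\pi V\le2$, so $\|\delta_x-\pi\|\le19V(x)$. Since $V+8\ge9$, we conclude that

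$$\|\mathbb P_x^t-\pi\|\le76\,V(x)\,2^{-t/T},\qquad d_{\rm TV}(\mathbb P_x^t,\pi)\le5\,V(x)\,2^{-t/T}.\tag{3.5}$$

Convergence from every $x$ shows that $\pi$ is the only steady state. Finally, $T\le3200C_0^2/(\theta\epsilon)^2$, so (2.1) holds with $\alpha=\theta^2\log2/(3200C_0^2)$. ∎

### 3.3 Proof of Lemma 2

First let $|x-y|=1$. Take $R$ from Lemma 1, and take $k$ from (A2) for $r=1+R$. Call an element of $\Omega^k$ a *word*. Under $\mathbf p=p^{\otimes k}$, every word has probability at least $\kappa=p_{\min}^k$. For each pair of distinct states within distance $1+R$, fix a pair of words $(w,w')$ that merges them.

Assume $t\ge k$, and set

$$m=\lfloor t/k\rfloor,\qquad M=m+\lceil2/\kappa\rceil,\qquad h_j=\frac2{M-j}\le\kappa\quad(0\le j<m).$$

We run a process $q$ from $x$ and a process $q'$ from $y$ for $m$ blocks of $k$ steps. In block $j$, the process $q$ receives a fresh word $W_j\sim\mathbf p$. The process $q'$ receives $W_j'=W_j$, with one exception. Suppose the two states differ at the start of the block, and let $(w,w')$ be their merging pair. If $W_j=w$, then with probability $h_j/\mathbf p(w)$ we substitute $W_j'=w'$.

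A substitution merges the processes, and they stay together afterwards. Hence, if they still differ at the start of a block, they have received identical inputs so far. By Lemma 1 they are then within distance $1+R$, so the construction is well defined.

In such a block, a substitution occurs with probability $h_j$. Since $1-h_i\le(1-\frac1{M-i})^2$,

$$\mathbb P\big(q(jk)\ne q'(jk)\big)\le\prod_{i<j}(1-h_i)\le\Big(\frac{M-j}M\Big)^2.\tag{3.6}$$

The process $q$ has the correct law. We now show that the law of $q'$ is nearly correct. Condition on the whole past. The law of $W_j'$ is $\mathbf p$ if the processes have merged, and $\mathbf p+h_j(\delta_{w'}-\delta_w)$ otherwise. By (1.1), the latter has relative entropy at most $2h_j^2/\kappa$ with respect to $\mathbf p$. The chain rule, the convexity of relative entropy and (3.6) give

$$\mathrm{KL}\big(\mathrm{Law}(W_0',\dots,W_{m-1}')\,\big\|\,\mathbf p^{\otimes m}\big)\le\sum_{j<m}\Big(\frac{M-j}M\Big)^2\frac{2h_j^2}\kappa=\frac{8m}{\kappa M^2}\le\frac8{\kappa m}.$$

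The state $q'(mk)$ is a function of these words. By (1.1), its law is within TV distance $2/\sqrt{\kappa m}$ of $\mathbb P_y^{mk}$. By (3.6), it differs from $q(mk)$ with probability at most $\sqrt{(M-m)/M}\le\sqrt{3/(\kappa m)}$. The TV distance does not increase with time, and $m\ge t/(2k)$. Therefore

$$d_{\rm TV}(\mathbb P_x^t,\mathbb P_y^t)\le\frac4{\sqrt{\kappa m}}\le4\sqrt{\frac{2k}{\kappa t}}.$$

The final bound is trivial for $t<k$.

General states $x,y$ are joined by a path of $\|x-y\|_1\le\sqrt n\,|x-y|$ unit steps in $\mathbb Z_+^n$. The triangle inequality gives the lemma with $C_0=4\sqrt{2kn/\kappa}$. ∎

### 3.4 Proof of Lemma 1

We use the perceptron cycling theorem. It is usually stated with $c=0$, so we include the classical induction on dimension in the form we need.

**Proposition 1** ([5, 23]). *Let $\mathcal W$ be a finite subset of a Euclidean space, and let $c\ge0$. There is $R$ such that every sequence with $z_{t+1}=z_t+w_t$, $w_t\in\mathcal W$ and $\langle z_t,w_t\rangle\le c$ satisfies $|z_t|\le|z_0|+R$ for all $t$. The sequence may be finite or infinite.*

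*Proof.* Dimension zero is trivial. For the induction step, let $M\ge1$ bound the norms in $\mathcal W$. Fix a unit vector $u$, and write vectors as $z=hu+z^\perp$ with $z^\perp\in u^\perp$. Let $R_u$ be the constant for $\mathcal W\cap u^\perp$ in the space $u^\perp$, and put $A=R_u+M$. Let $\delta\in(0,1]$ be a lower bound for the nonzero values of $|\langle u,w\rangle|$, $w\in\mathcal W$. Define the open cone

$$O_u=\{hu+z^\perp:\ |z^\perp|<\delta h/(2A)\}.$$

Suppose $z_s=hu+z_s^\perp\in O_u$, and let $\tau\ge s$ be the first time that $w_\tau\notin u^\perp$. For $s\le t\le\tau$, the component along $u$ is unchanged and $|z_t^\perp|\le|z_s^\perp|+R_u$. Hence $|z_t|\le|z_s|+R_u$.

Now let $\tau$ be finite and let $|z_s|$, and hence $h$, be large. If $\langle u,w_\tau\rangle>0$, then $\langle z_\tau,w_\tau\rangle\ge\delta h/2-MR_u>c$, which is excluded. So $\langle u,w_\tau\rangle\in[-M,-\delta]$, and

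$$|z_{\tau+1}|^2\le(h-\delta)^2+(|z_s^\perp|+A)^2\le|z_s|^2-\delta h+\delta^2+A^2\le|z_s|^2.$$

Finitely many cones $O_u$ cover the unit sphere. So there are $r_0$ and $R'$ with the following property. Whenever $|z_s|\ge r_0$, the norm stays at most $|z_s|+R'$ until it next returns to a value at most $|z_s|$, if it ever does. When $|z_s|<r_0$, we have $|z_{s+1}|<r_0+M$. By induction over these successive times, $|z_t|\le\max\{|z_0|,r_0+M\}+R'$. ∎

*Proof of Lemma 1.* Put $z_t=q(t)-q'(t)$ and $w_t=v(q(t),\omega_t)-v(q'(t),\omega_t)$. Then $z_{t+1}=z_t+w_t$, and $w_t$ is an integer vector of norm at most $2L$. Both systems choose from the same menu, so (A1) gives

$$\langle q(t),w_t\rangle\le b\qquad\text{and}\qquad-\langle q'(t),w_t\rangle\le b.$$

Adding these yields $\langle z_t,w_t\rangle\le2b$, and Proposition 1 applies. ∎

### 3.5 Proof of Lemma 3

Write $D=D(x)$ and $D'=D(q(1))$, so that $|D'-D|\le L$. Since $e^{aL}\le3$, Taylor's theorem gives

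$$\cosh(aD')\le\cosh(aD)+a\sinh(aD)(D'-D)+\tfrac32a^2L^2\cosh(aD).$$

The middle term vanishes if $D=0$. Otherwise $D'-D\le(D'^2-D^2)/(2D)$, so (3.1) gives $\mathbb E[D'-D]\le-\epsilon+B/(2D)$. The inequalities $\cosh s-1\le\sinh s\le s\cosh s$ for $s\ge0$ now yield (3.2).

With $a=\theta\epsilon$, the bound (3.2) reads $PV\le(1-\theta\epsilon^2/2)V+\theta\epsilon^2$. Iterating it gives (3.3). ∎

### 3.6 Complete proof of Theorem 1

It remains to prove the lower bounds, since the upper bound on $t_{\rm mix}$ follows from (2.1). We show that the steady state has an exponential tail, which the chain needs time to build up.

Let $c_0=\min_{u\ge0,|u|=1}\max_\omega f_\omega(u)$. This number depends only on the system, and it is positive because $c_0\ge\epsilon(p)>0$. Put $r=8\epsilon/(p_{\min}c_0)^2$. Choose $\epsilon_0$ so that $\epsilon\le\epsilon_0$ implies $\epsilon\le p_{\min}c_0/2$ and $rL\le1/4$.

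Let $u$ attain the minimum defining $\epsilon(p)$, and let $\Delta_s=-f_{\omega_s}(u)$. These variables are i.i.d., bounded by $L$, and have mean $-\epsilon$. Their negative part has mean at least $p_{\min}c_0$, so their positive part has mean at least $p_{\min}c_0/2$. Using $e^y\ge1+y+(y^+)^2/2$, we get

$$\mathbb Ee^{r\Delta_0}\ge1-r\epsilon+r^2(p_{\min}c_0)^2/8=1.$$

Hence $\mathbb Ee^{r'\Delta_0}=1$ for some $r'\in(0,r]$. Let $S_t=\sum_{s<t}\Delta_s$, and stop the martingale $e^{r'S_t}$ when $S_t$ first exceeds a level $m\ge0$. Since $S_t\to-\infty$, this gives $\mathbb P(\sup_tS_t>m)\ge e^{-r(m+L)}$.

The increment of $\langle u,q\rangle$ at step $s$ is at least $\Delta_s$, and $\langle u,q\rangle\ge0$. Thus $|q(t)|\ge\max_{s\le t}(S_t-S_s)$, and this maximum has the law of $\max_{s\le t}S_s$. Starting from $\pi$ and letting $t\to\infty$, we obtain

$$\pi(|q|>m)\ge e^{-r(m+L)}.\tag{3.7}$$

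Next apply (3.2) with $D(x)=|x|$, with $a=2r$, and with $0$ in place of $\epsilon$. Iteration and Markov's inequality give

$$\mathbb P_x(|q(t)|>m)\le Ae^{-2rm},\qquad\text{where }A=2\exp\big(2r|x|+2r^2t/\theta\big).$$

Choose $m$ with $e^{-rm}=1/(4A)$. Comparing with (3.7), and using $e^{-rL}\ge1/2$,

$$d_{\rm TV}(\mathbb P_x^t,\pi)\ge\frac1{8A}-\frac1{16A}=\frac1{16A}.$$

This is (2.2).

Finally, (3.4) gives $\mathbb E_0|q(t)|^2\le Bt$. Taking $m=1/(4r)$ in (3.7), we get $d_{\rm TV}(\mathbb P_0^t,\pi)\ge\frac12-16Br^2t$. Therefore $t_{\rm mix}\ge1/(64Br^2)$. ∎

### 3.7 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* We have $\|y\|_1\le\sqrt n\,V(y)/(\theta\epsilon)$ for every $y$. Apply the first bound in (3.5). ∎

*Proof of Corollary 2.* Define $V$ and $T$ from the common lower bound $\epsilon$. Let $P$ be the transition matrix for $p^{(t)}$, so that (3.5) holds for $P$ and $\pi^{(t)}$. Put $s_j=(t-jT)^+$. Let $\mu_j$ be the law of $q(s_j)$, and let $\mu_j'=\mu_{j+1}P^{s_j-s_{j+1}}$. Telescoping gives

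$$\mathbb P_x^t-\delta_xP^t=\sum_{j:\,s_j>0}(\mu_j-\mu_j')P^{jT}.\tag{3.8}$$

The input laws that produce $\mu_j$ and $\mu_j'$ differ in at most $T$ steps. In each of these steps they differ by at most $\delta(j+1)T$ in $\ell_1$. By (1.1) and the data processing inequality,

$$\mathrm{KL}(\mu_j\|\mu_j')\le\delta^2(j+1)^2T^3/p_{\min}.$$

By (3.3), $V$ has mean at most $3V(x)$ under both laws. Factor $|\mu_j-\mu_j'|$ as $|\sqrt{\mu_j}-\sqrt{\mu_j'}|\,(\sqrt{\mu_j}+\sqrt{\mu_j'})$. The Cauchy–Schwarz inequality and (1.1) then give

$$\sum_y|\mu_j(y)-\mu_j'(y)|\sqrt{V(y)}\le C\delta(j+1)T^{3/2}\sqrt{V(x)}.$$

A TV distance is at most its own square root, so (3.5) implies $d_{\rm TV}(\delta_yP^{jT},\pi^{(t)})\le\sqrt{5\cdot2^{-j}V(y)}$. The $j$-th term of (3.8) therefore contributes at most $C\delta(j+1)2^{-j/2}T^{3/2}\sqrt{V(x)}$ to the TV distance. Sum over $j$, use $T\le C\epsilon^{-2}$, and apply (3.5) to $\delta_xP^t$. ∎

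## 4 Proof of Theorem 2

We combine Lemma 2 with the following weak limit, which is proved in Section 4.2.

**Lemma 4.** *Assume (A1) and (2.3). Let $z\in K$ and $q(0)=\lfloor z/\eta\rfloor$. For each $t\ge0$, the law of $\eta\,q(\lfloor t/\eta^2\rfloor)$ converges weakly to $\mathbb Q_z^t$.*

### 4.1 From weak convergence to total variation

For small $\eta$, one value of $p_{\min}$ serves for all $p_\eta$. By Lemma 2, we may assume that $x_\eta=\lfloor z/\eta\rfloor$. Write $d_\eta(t)$ and $d(t)$ for the distances on the left and on the right in Theorem 2. We use repeatedly that the TV distance is jointly lower semicontinuous under weak convergence.

Apply Section 3.2 with $\epsilon=c\eta$. The bound $\mathbb E_{\pi_\eta}V\le2$ shows that the stationary laws of $\eta q$ are tight. By (2.1) and Lemma 4, every subsequential limit $\pi_*$ satisfies

$$d_{\rm TV}(\mathbb Q_y^s,\pi_*)\le5e^{\theta c|y|-\alpha c^2s}\qquad(y\in K,\ s>0).$$

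So $\pi_*$ is the unique stationary law of $Z$, and the whole family converges weakly to it. Lower semicontinuity also gives $\liminf_\eta d_\eta(t)\ge d(t)$.

For the reverse inequality, fix $0<h<t$. Let $\mathcal F$ be the class of functions $\mathbb R^n\to[0,1]$ with Lipschitz constant at most $2C_0/\sqrt h$. Put $\tau=\lfloor t/\eta^2\rfloor-\lfloor(t-h)/\eta^2\rfloor$. By Lemma 2, for small $\eta$ and every set $A$, the function $\eta y\mapsto\mathbb P_y^\tau(A)$ extends to a member of $\mathcal F$. The Markov property gives

$$d_\eta(t)\le\sup_{\varphi\in\mathcal F}\Big|\mathbb E\varphi\big(\eta\,q(\lfloor(t-h)/\eta^2\rfloor)\big)-\mathbb E_{\pi_\eta}\varphi(\eta q)\Big|.$$

Weak convergence is uniform over $\mathcal F$. Hence $\limsup_\eta d_\eta(t)\le d(t-h)$.

It remains to show that $d$ is continuous on $(0,\infty)$. Passing to the limit in Lemma 2 gives $d_{\rm TV}(\mathbb Q_y^a,\mathbb Q_{y'}^a)\le C_0|y-y'|/\sqrt a$ for $a>0$. Therefore

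$$d_{\rm TV}(\mathbb Q_z^{s+a},\mathbb Q_z^{s'+a})\le\mathbb E\min\big\{1,\ C_0|Z(s)-Z(s')|/\sqrt a\big\},$$

which tends to $0$ as $s'\to s$. Letting $h\downarrow0$ completes the proof. ∎

### 4.2 Proof of Lemma 4

**Proposition 2** (Tanaka [29]). *For every continuous path $U$ in $H$ with $U(0)\in K$, the problem (2.4) has a unique solution $(Z,\Lambda)$. The solution depends continuously on $U$ for locally uniform convergence.*

We first prove state space collapse. Let $\hat x$ be the projection of $x$ onto $K$, and let $D(x)=|x-\hat x|$. The function $F_{p_*}$ is a maximum of finitely many linear functions. By Hoffman's error bound for linear inequalities [14], there is $c_1\in(0,1]$ such that $F_{p_*}(x)\ge2c_1D(x)$ for all $x\ge0$.

The function $F_{p_\eta}-F_{p_*}$ is $O(\eta)$-Lipschitz. For small $\eta$, (A1) therefore gives

$$\mathbb E\langle x-\hat x,v(x,\omega)\rangle\le b-F_{p_\eta}(x)+F_{p_\eta}(\hat x)\le b-c_1D(x).$$

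Since $D(x+v)\le|x-\hat x+v|$, condition (3.1) holds with $c_1$ in place of $\epsilon$. Also $D(q(0))\le\sqrt n$. By (3.3) and a union bound,

$$\Gamma_\eta:=\eta\Big(1+\max_{s\le\lceil t/\eta^2\rceil}D(q(s))\Big)\longrightarrow0\quad\text{in probability}.$$

Next we show that the scaled chain nearly solves (2.4). Put $\ell_s=\Pi v(q(s),\omega_s)-\xi(\omega_s)$. For $u\in K$,

$$\langle u,\ell_s\rangle=\langle u,v(q(s),\omega_s)\rangle+f_{\omega_s}(u)\ge0,$$

so $\ell_s\in K^*$. The middle expression is $2L$-Lipschitz in $u$, and it is at most $b$ at $u=q(s)$. Moreover, $\ell_s$ takes finitely many values. Hence

$$\langle\hat q(s),\ell_s\rangle\le C\big(1+D(q(s))\big)\,|\ell_s|.\tag{4.1}$$

Define piecewise linear paths by

$$U_\eta(\eta^2j)=z+\eta\sum_{s<j}\xi(\omega_s),\qquad \Lambda_\eta(\eta^2j)=\eta\sum_{s<j}\ell_s,\qquad Z_\eta=U_\eta+\Lambda_\eta.$$

Then $Z_\eta(\eta^2j)=\eta\Pi q(j)+O(\eta)$. So during step $s$, the path $Z_\eta$ is within $C\Gamma_\eta$ of both $\eta q(s)$ and $\eta\hat q(s)\in K$.

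Let $(Z',\Lambda')$ be the exact solution of (2.4) for the path $U_\eta$. By the functional central limit theorem and Proposition 2, $(Z',\Lambda')$ converges weakly to $(Z,\Lambda)$.

Fix $u_0$ in the relative interior of $K$. Then $|y|\le C\langle u_0,y\rangle$ for all $y\in K^*$. Consequently, a path from $0$ with increments in $K^*$ has total variation at most $C$ times the norm of its endpoint.

Put $\Delta=Z_\eta-Z'=\Lambda_\eta-\Lambda'$. We have $\langle Z',d\Lambda_\eta\rangle\ge0$ and $\langle Z',d\Lambda'\rangle=0$, so

$$\tfrac12|\Delta(t)|^2=\int_0^t\langle Z_\eta-Z',\,d\Lambda_\eta-d\Lambda'\rangle\le\int_0^t\langle Z_\eta,d\Lambda_\eta\rangle-\int_0^t\langle Z_\eta,d\Lambda'\rangle.$$

The first term on the right is at most $C\Gamma_\eta|\Lambda_\eta(t)|$, by (4.1). The second, with its minus sign, is at most $C\Gamma_\eta|\Lambda'(t)|$, because $Z_\eta$ is within $C\Gamma_\eta$ of $K$. Thus

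$$|\Delta(t)|^2\le C\Gamma_\eta\big(|\Delta(t)|+2|\Lambda'(t)|\big).$$

Since $\Lambda'(t)$ is tight, $\Delta(t)\to0$ in probability, and the lemma follows. ∎

## 5 Proof of Theorem 3

### 5.1 The limiting process

Put $\eta=1-\rho$. Let $J$ be the all-ones matrix, and let $\phi(u)=\langle J,u\rangle$. For $u\ge0$ and an arrival matrix $a$, we have $f_\omega(u)=\max_s\langle u,s\rangle-\langle u,a\rangle$.

The maximum weight of a permutation is at least the average weight $\phi(u)/N$. Equality holds exactly when all permutations have the same weight, that is, when $u$ lies in

$$H=\{u:\ u_{ij}=x_i+y_j\text{ for some }x,y\in\mathbb R^N\}.$$

It follows that (2.3) holds with $c=1/N$, that $K$ is the set of nonnegative matrices in $H$, and that $\xi=\Pi a-J/N$. So $U$ has drift $-J/N$, and its covariance on $H$ is $\sigma^2$ times the identity, where

$$\sigma^2=\frac{N-1}{N^2}\in\Big[\frac1{2N},\frac1N\Big].$$

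Write $d(t)=d_{\rm TV}(\mathbb Q_0^t,\pi_*)$. We prove two bounds on this function.

**Lemma 5.** *There is a universal $\gamma>0$ such that $d(t+1)\le N^{3/2}e^{-\gamma t}$ for all $N\ge2$ and $t\ge0$.*

**Lemma 6.** *There is a universal $c_3>0$ such that $d(c_3\log N)>1/4$ for all $N\ge2$.*

*Proof of Theorem 3.* By Lemma 5, $d(C_3\log N)<1/4$ for a universal $C_3$. Apply Theorem 2 at the times $c_3\log N$ and $C_3\log N$, and recall that the distance to the steady state is nonincreasing. ∎

### 5.2 Proof of Lemma 5

We use two results from the literature.

**Proposition 3** (E. Milman [22]). *There is a universal $C$ with the following property. Let $\mu$ be a log-concave probability measure such that $\mathbb E_\mu|f-\mathbb E_\mu f|\le\kappa$ for all 1-Lipschitz $f$. Then $\mathrm{Var}_\mu f\le C\kappa^2\,\mathbb E_\mu|\nabla f|^2$ for all locally Lipschitz $f$.*

**Proposition 4** ([13]; [6, Chapter 7]; [16]). *Let $G$ be positive definite with nonpositive off-diagonal entries. Let $y\ge0$, and let $X$ be a continuous path with $X(0)=0$. There is a unique continuous nondecreasing $I$ with $I(0)=0$ such that $Y=y+X+GI\ge0$ and each $I_k$ increases only when $Y_k=0$. This $I$ is the least nonnegative nondecreasing path that keeps $Y\ge0$. Moreover, $Y(t)$ is componentwise nondecreasing in $y$.*

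**Step 1: sorting.** The process $Z$ has isotropic noise, constant drift and normal reflection in a convex set. Such a process is the reversible diffusion with Dirichlet form $\frac{\sigma^2}2\int|\nabla f|^2d\pi_*$ (see, e.g., [1, 7]), where

$$\pi_*(du)\propto e^{-\zeta\phi(u)}du\ \text{ on }K,\qquad \zeta=\frac2{N\sigma^2}\in[2,4].$$

Let $K^\uparrow$ consist of the matrices in $K$ that are nondecreasing in both indices. Row and column transpositions act on $H$ as reflections that preserve $K$ and the drift, and $K^\uparrow$ is a fundamental domain for the group they generate. Both $\mathbb Q_0^t$ and $\pi_*$ are invariant under this group. Sorting the rows and columns therefore leaves $d(t)$ unchanged.

Restriction identifies the invariant functions in the domain of the Dirichlet form on $K$ with the domain of the same form on $K^\uparrow$. The two semigroups thus agree almost everywhere on such functions. For bounded continuous functions they agree everywhere, by Proposition 2. Hence the sorted process is the normally reflected process in $K^\uparrow$. We work with this process for the rest of the proof, and write $\pi^\uparrow$ for its stationary law.

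The $2N-1$ linear coordinates

$$u_{11},\qquad g_k=u_{k+1,1}-u_{k,1},\qquad h_k=u_{1,k+1}-u_{1,k}\qquad(1\le k<N)\tag{5.1}$$

map $K^\uparrow$ onto the orthant. In these coordinates, $\phi(u)=N^2u_{11}+N\sum_k(N-k)(g_k+h_k)$, so they are independent exponentials under $\pi^\uparrow$. Their rates are those of the spacings of exponential order statistics. Thus $\pi^\uparrow$ is the law of

$$u=u'-Y_{(1)}J,\qquad u'_{ij}=X_{(i)}+Y_{(j)},\tag{5.2}$$

where $X_1,\dots,X_N,Y_1,\dots,Y_N$ are independent exponentials of rate $\zeta N$. An equivalent representation appears in [15].

**Step 2: a spectral gap independent of $N$.** The map $(X,Y)\mapsto u'$ is $\sqrt{2N}$-Lipschitz. A product of exponential laws of rate $\zeta N$ has Poincaré constant $4/(\zeta N)^2$. Hence $\mathrm{Var}\,f(u')\le2/N$ for every 1-Lipschitz $f$. Also $\mathbb E|u-u'|=N\,\mathbb EY_{(1)}\le1/(2N)$. Together these give

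$$\mathbb E|f(u)-\mathbb Ef(u)|\le4/\sqrt N.$$

By Proposition 3, $\mathrm{Var}_{\pi^\uparrow}f\le(C/N)\,\mathbb E_{\pi^\uparrow}|\nabla f|^2$ with a universal $C$. Since $\sigma^2\ge1/(2N)$, the spectral gap is at least a universal $\gamma>0$. Let $\psi_t(z)=\mathbb E_z\phi(Z(t))$. The spectral theorem gives

$$\|\nabla\psi_t\|_{L^2(\pi^\uparrow)}\le e^{-\gamma t}\|\nabla\phi\|_{L^2(\pi^\uparrow)}=Ne^{-\gamma t}.\tag{5.3}$$

**Step 3: starting from the origin.** The bound (5.3) concerns typical starting points. We transfer it to the origin by convexity.

Let $\mathbf r_k$ and $\mathbf c_k$ be the indicator matrices of row $k$ and column $k$. The coordinates (5.1) are the inner products of $u$ with the inward normals

$$\Pi e_{11},\qquad(\mathbf r_{k+1}-\mathbf r_k)/N,\qquad(\mathbf c_{k+1}-\mathbf c_k)/N.$$

These vectors form a basis of $H$, and the inner product of any two distinct ones is $0$ or $-1/N$. In the coordinates (5.1), the problem (2.4) for $K^\uparrow$ is therefore the problem of Proposition 4, with $G$ the Gram matrix of the normals.

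A convex combination of feasible paths $I$ is feasible for the same combination of starting points. By minimality, $I(t)$ is therefore convex in the starting point. The function $\phi$ equals $1$ on the first normal and $0$ on the others, so $\phi(Z(t))=\phi(U(t))+I_1(t)$. Hence $\psi_t$ is convex, and

$$\psi_t(z)-\psi_t(0)\le\langle\nabla\psi_t(z),z\rangle\qquad\text{for almost every }z.$$

Run a stationary copy $Z$ and a copy $Z^0$ started at $0$ with the same noise. By Proposition 4, $Z(t)-Z^0(t)\in K^\uparrow$. This matrix is nonnegative, so its norm is at most the sum of its entries. From (5.2) we have $\mathbb E|u|^2\le\mathbb E|u'|^2\le8/\zeta^2\le2$. The Cauchy–Schwarz inequality and (5.3) now give

$$\mathbb E|Z(t)-Z^0(t)|\le\int\big(\psi_t(z)-\psi_t(0)\big)\,\pi^\uparrow(dz)\le\sqrt2\,Ne^{-\gamma t}.\tag{5.4}$$

**Step 4: total variation.** Start two copies at $z$ and $z'$ with the same noise. Following [2], give the second an extra drift of size $|z-z'|$, directed at the first, until they meet. Normal reflection in a convex set does not increase their distance, so they meet by time $1$.

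By Girsanov's theorem, the extra drift costs relative entropy at most $|z-z'|^2/(2\sigma^2)$. By (1.1), the laws at time $1$ from $z$ and from $z'$ are within TV distance

$$\frac{|z-z'|}{2\sigma}\le\sqrt{N/2}\;|z-z'|.$$

Combining this with (5.4) proves the lemma. ∎

### 5.3 Proof of Lemma 6

We compare the difference between the largest and the smallest row sum with $m=\frac18\log N$. Under $\pi_*$, by (5.2), this difference has the law of the maximum of $N-1$ independent exponentials of rate $\zeta\le4$. It exceeds $m$ with probability at least $1-(1-N^{-1/2})^{N-1}$.

Now consider the unsorted process $Z$ started at $0$. By (2.4), $d\Lambda$ is a nonnegative combination of the matrices $\Pi e_{ij}$ with $Z_{ij}=0$. Each of these raises the $i$-th row sum and leaves the other row sums unchanged. If $Z_{ij}=0$, then row $i$ has the smallest sum. Hence reflection never increases $\langle\mathbf r_i-\mathbf r_k,Z\rangle$ while this quantity is positive, and so

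$$\langle\mathbf r_i-\mathbf r_k,Z(t)\rangle\le W(t)-\min_{s\le t}W(s),\qquad\text{where }W=\langle\mathbf r_i-\mathbf r_k,U\rangle.$$

The process $W$ is a driftless Brownian motion with variance $2N\sigma^2\le2$. The right-hand side therefore exceeds $m$ with probability at most $2e^{-m^2/(4t)}$. For $t=10^{-3}\log N$, this is at most $2N^{-3}$. A union bound over $i,k$ gives

$$d(10^{-3}\log N)\ge1-\frac2N-(1-N^{-1/2})^{N-1}.$$

This exceeds $1/4$ for all large $N$. For each of the finitely many remaining $N$, we have $d(t)\to1$ as $t\downarrow0$, because $\pi_*$ has no atom at $0$. Since $d$ is nonincreasing, a sufficiently small $c_3$ works for all $N\ge2$. ∎

## 6 Conclusion and future work

We have shown that a MaxWeight system with finitely many input values and local merging relaxes on the time scale $\epsilon^{-2}$, however many bottlenecks it has. On that scale, its distance to the steady state is asymptotically that of its diffusion limit. The proof of the rate uses the policy in two ways: it has negative drift, and it does not amplify a small difference between two copies by more than a constant.

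Several questions remain open. Our constant $C_0$ is obtained by compactness and may grow very quickly with the number of queues. For this reason we have no estimate of the threshold $\rho_N$ in Theorem 3, and we do not know whether the switch mixes in time polynomial in $N$ and $1/(1-\rho)$ at all loads. Backpressure networks with pure relay queues need not satisfy (A2), and it would be useful to know which of them still mix in time $\epsilon^{-2}$. Finally, Lemma 1 relies on weights that are linear in the queue lengths, so nonlinear versions of MaxWeight need a different argument.
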